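# Value Iteration or Not? The Worst-Case Speed of Critic-Actor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchanging the time scales of tabular actor-critic gives the critic-actor algorithm, which is usually described as emulating value iteration. We ask whether it also has the speed of value iteration. We show that in the worst case it is slower by a factor equal to the number $m$ of actions. Let costs lie in $[0,1)$, put $H=1/(1-\gamma)$, and measure time by the sum of the slow step sizes. In the small-step limit, critic-actor needs time $(1+o(1))\,mH\log(H/\epsilon)$, as $\gamma\to1$, to guarantee an $\epsilon$-optimal policy. Value iteration needs at most $H\log(H/\epsilon)$, and actor-critic needs time of order $H(\log m)/\epsilon$. Neither order of the time scales therefore dominates the other. A change in the actor's projection removes the factor $m$.

## I. Introduction

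In the actor-critic algorithms of Konda and Borkar [2], a fast critic evaluates a slowly changing policy. Bhatnagar, Borkar and Guin [1] exchanged the two step sizes in one of these algorithms and argued that the resulting *critic-actor* scheme emulates value iteration. Their experiments showed no clear winner between the two orders. Value iteration has a geometric rate that does not depend on the numbers of states and actions, and it is natural to ask whether critic-actor inherits this guarantee.

The fast actor is treated as greedy in [1]. In fact each of its parameters is driven to one end of the projection interval according to the sign of its own advantage. The actor thus spreads its probability over *all* actions that improve on the current value estimate. This description, and the resulting differential inclusion for the critic, appear in the work of Guin and Bhatnagar [3] on shortest path problems, without a rate. The same sign rule is used in critic regularized regression [6]. The equilibria of the inclusion solve an expectile Bellman equation of the kind studied in [7], [8]. The contraction bound in [7] degenerates as the expectile approaches the optimum.

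Finite-time bounds exist for a different critic-actor, with a policy gradient actor, and concern critic error and stationarity [4]. Almost sure rates for a projected actor-critic on a fixed MDP are proved in [5]. We know of no earlier determination of the worst-case speed of the algorithm of [1]. One might expect averaging over improving actions to cost only a logarithm of $m$, since a random improving switch discards half of the remaining actions on average. This effect underlies the bounds for randomised policy iteration in [9], and it gives the right answer when there is one state.

We show that with many states the cost is the full factor $m$ (Theorem 6). The main work is the lower bound. We construct MDPs in which $m-1$ useless actions remain barely improving for a long time, and so dilute the one good action. We then compare the two orders of the time scales, and give an actor for which the scheme does emulate value iteration.

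## II. The Basic Framework

An MDP has a finite state space $S$, an action set $U$ with $|U|=m\ge2$, transition probabilities $p(i,a,j)$, costs $g(i,a,j)\in[0,1)$ and a discount factor $\gamma\in(0,1)$. Put $h=1-\gamma$ and $H=1/h$. Norms are maximum norms and logarithms are natural. The *advantage* of action $a$ in state $i$ relative to $V\in\mathbb R^S$ is
$$A_{ia}(V)=V(i)-\sum_jp(i,a,j)\big(g(i,a,j)+\gamma V(j)\big).$$
For a stationary randomised policy $\pi$ with transition matrix $P_\pi$, define
$$(\mathcal T_\pi V)(i)=V(i)-\sum_a\pi(i,a)A_{ia}(V),\qquad(\mathcal TV)(i)=V(i)-\max_aA_{ia}(V).$$
These are monotone $\gamma$-contractions. Their fixed points are the value function $V_\pi$ and the optimal value function $V^*$. The *loss* of $\pi$ is $\ell(\pi)=\|V_\pi-V^*\|$. If $f$ is an optimal deterministic policy, then
$$A_{if(i)}(V)=\big((I-\gamma P_f)(V-V^*)\big)(i).\tag{1}$$

## III. The Two Algorithms

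Let $\pi_n(i,a)\propto\exp\theta_n(i,a)$, and let $\Gamma_\Theta$ be the projection onto $[-\Theta,\Theta]$. Both algorithms use the recursions
$$V_{n+1}(i)=V_n(i)+\alpha_n(i)\big[g(i,\phi,\xi)+\gamma V_n(\xi)-V_n(i)\big],\tag{2}$$
$$\theta_{n+1}(i,a)=\Gamma_\Theta\big(\theta_n(i,a)+\Delta_n(i,a)\big),\tag{3}$$
where
$$\Delta_n(i,a)=\beta_n(i,a)\big[V_n(i)-g(i,a,\xi')-\gamma V_n(\xi')\big].$$
Here $\phi\sim\pi_n(i,\cdot)$, $\xi\sim p(i,\phi,\cdot)$ and $\xi'\sim p(i,a,\cdot)$ are fresh samples. The gains $\alpha_n(i),\beta_n(i,a)\in[0,1]$ are chosen before these samples are drawn, and vanish for components that are not updated. In critic-actor (CA), $\alpha$ is the slow gain and $\beta$ the fast one. In actor-critic (AC) the roles are exchanged.

We start from $V_0\equiv H$ and $\theta_0\equiv0$. In terms of the rewards $1-g$, this is the usual zero initialisation. Then $V_n\in[0,H]^S$ for all $n$, and both square brackets are bounded by $H$.

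## IV. Convergence Rate of the Critic-Actor Scheme

We use the ODE method on bounded intervals of slow time. Consider a sequence of runs indexed by $\nu$, on a common probability space. Each run has a deterministic clock $0=t_0<t_1<\cdots\to\infty$. Put $n(t)=\max\{n:t_n\le t\}$.

**Assumption 1 (Step-Sizes).** For all $T>0$ and $0\le s<t$, the following hold in probability as $\nu\to\infty$.

1. For each component, the sum of its squared gains over $n\le n(T)$ tends to $0$.
2. For each slow component, the sum of its gains over $n<n(t')$ tends to $t'$, uniformly in $t'\le T$.
3. For each fast component, the sum of its gains over $n(s)\le n<n(t)$ tends to $\infty$.

For example, suppose $\sum a(n)=\infty$, $\sum(a(n)^2+b(n)^2)<\infty$ and $a(n)=o(b(n))$. Synchronous updates with slow gain $a(\nu+n)$ and fast gain $b(\nu+n)$ satisfy the assumption, with $t_n=\sum_{k<n}a(\nu+k)$.

The asynchronous scheme of [1] is covered too. Take its step sizes $a(n)=1/(n+1)$ and $b(n)=\log(n+2)/(n+2)$, sample components i.i.d. with full support, and let the visit counters run for $\nu$ iterations before starting. The strong law gives the assumption with $t_n=\log(1+n/\nu)$. In both examples AC and CA have the same clock.

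For given $m$ and $\gamma$, define the worst-case loss at slow time $t>0$ by
$$L(t)=\sup_{\text{MDPs}}\ \limsup_{\Theta\to\infty}\ \limsup_{\nu\to\infty}\ E\,\ell(\pi_{n(t)}).$$
As in [1], the step sizes vanish first and the radius is then taken large. Our bounds hold for every choice of runs satisfying Assumption 1. The lower bounds remain true with $\liminf$ in place of $\limsup$. We write $t(\epsilon)=\inf\{T:L(t)\le\epsilon\text{ for all }t\ge T\}$, and use subscripts to indicate the algorithm.

### A. The Faster Recursion

Split each unprojected increment into its conditional mean and a martingale difference. By Assumption 1(1), stopping and Doob's inequality, the accumulated martingale terms tend to zero in probability, uniformly up to $n(T)$.

Hence every subsequence of runs has a further subsequence along which these convergences, and those of Assumption 1, hold almost surely for all rational $s,t,T$. Fix a sample path on which they hold. For CA,
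$$\|V_{n(t)}-V_{n(s)}\|\le H|t-s|+o(1).$$
By the Arzelà–Ascoli theorem, every subsequence has a further one along which $V_{n(\cdot)}$ converges locally uniformly to a Lipschitz path $V(\cdot)$. We work along such a subsequence.

**Lemma 1.** Let $t>0$. If $A_{ia}(V(t))>0$, then $\theta_{n(s)}(i,a)\to\Theta$ uniformly for $s$ near $t$. If $A_{ia}(V(t))<0$, the same holds with limit $-\Theta$.

*Proof.* We treat the first case, as the second is symmetric. Choose $s_0<s_1<t<s_2$ and $\delta>0$ such that $A_{ia}(V_k)\ge\delta$ for $n(s_0)\le k\le n(s_2)$ and large $\nu$. Since $\Gamma_\Theta(y)\ge\min(y,\Theta)$, induction gives, for $n(s_1)\le n\le n(s_2)$,
$$\theta_n(i,a)\ge\min\Big\{-\Theta+\sum_{k=n(s_0)}^{n-1}\Delta_k(i,a),\ \ \Theta+\min_{n(s_0)<l\le n}\sum_{k=l}^{n-1}\Delta_k(i,a)\Big\}.$$
The first entry tends to infinity by Assumption 1(3). The second is at least $\Theta-o(1)$. ∎

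### B. The Slower Recursion

Let $\kappa\in[0,1)$. Call weights $w_{ia}\in[\kappa,1]$ *admissible at* $V$ if $w_{ia}=1$ when $A_{ia}(V)>0$ and $w_{ia}=\kappa$ when $A_{ia}(V)<0$. For such weights put
$$W_i=\sum_aw_{ia},\qquad F_i^\kappa(V)=\sum_aw_{ia}A_{ia}(V)=\max_{w'\in[\kappa,1]^U}\sum_aw'_aA_{ia}(V).$$
Let $\Pi_\kappa(V)$ be the set of policies $\pi(i,a)=w_{ia}/W_i$ obtained in this way.

A *$\kappa$-solution* is a Lipschitz path in $[0,H]^S$ with $V(0)\equiv H$ and $F_i^\kappa(V(t))>0$ for all $i,t$, such that for almost every $t$
$$\dot V(i)=-F_i^\kappa(V)/W_i,\qquad i\in S,\tag{4}$$
with some weights admissible at $V(t)$. Positivity of $F_i^\kappa$ ensures $W_i\ge1$. For $\kappa=0$ and in the absence of ties, (4) moves $V(i)$ by the *mean* of the positive advantages. Value iteration uses their *maximum*. Differential inequalities below are understood almost everywhere.

**Proposition 2.** Fix an MDP and $t>0$. For CA, the iterated upper and lower limits of $E\,\ell(\pi_{n(t)})$, as $\nu\to\infty$ and then $\Theta\to\infty$, lie between the infimum and the supremum of
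$$\{\ell(\pi):V\text{ is a }0\text{-solution},\ \pi\in\Pi_0(V(t))\}.$$

*Proof.* First fix $\Theta$, put $\kappa=e^{-2\Theta}$, and let $V$ be a limit path as above. By Lemma 1, for each $s>0$ the policies $\pi_{n(s')}$ approach $\Pi_\kappa(V(s))$ uniformly for $s'$ near $s$. The possible values of $-F_i^\kappa(V(s))/W_i$ form a closed interval. By (2) and Assumption 1(2), the difference quotient of $V(i)$ between $s$ and $s'$ is within $O(|s'-s|)$ of this interval. This proves (4).

Initially $F_i^\kappa=\sum_aA_{ia}(V(0))$, which is positive because $g<1$, and does not depend on $\kappa$. As long as all the $F_j^\kappa$ are positive, $\dot V\le0$ and therefore $\frac d{ds}A_{ia}(V)\ge\dot V(i)$. Admissible weights attain the maximum defining $F_i^\kappa$, so wherever the derivatives exist,
$$\frac d{ds}F_i^\kappa(V)=\sum_aw_{ia}\frac d{ds}A_{ia}(V)\ge W_i\dot V(i)=-F_i^\kappa(V).$$
Thus none of the $F_i^\kappa$ ever vanishes, and
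$$F_i^\kappa(V(s))\ge e^{-s}F_i^0(V(0)).\tag{5}$$
So $V$ is a $\kappa$-solution, and the limit points of $\pi_{n(t)}$ lie in $\Pi_\kappa(V(t))$. Since $\ell$ is continuous and bounded, Fatou's lemma gives the assertion for the inner limits, with $\kappa$ in place of $0$.

Now let $\kappa_l\to0$, let $V^l$ be $\kappa_l$-solutions, and let $\pi^l\in\Pi_{\kappa_l}(V^l(t))$. The paths are $H$-Lipschitz, so along a subsequence $V^l\to V$ locally uniformly and $\pi^l\to\pi$. By (5), $F_i^0(V(s))>0$ for all $s$. For $s'$ near $s$ and large $l$, every nonzero $A_{ia}(V(s))$ has the same sign as $A_{ia}(V^l(s'))$. Hence $\Pi_{\kappa_l}(V^l(s'))$ lies within $o(1)$ of $\Pi_0(V(s))$. This gives $\pi\in\Pi_0(V(t))$, and the difference quotient argument shows that $V$ is a $0$-solution. ∎

**Proposition 3.** For every $0$-solution and every $\pi\in\Pi_0(V(t))$,
$$V^*\le V_\pi\le V(t)\le V^*+He^{-ht/m}.$$

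*Proof.* We have $\mathcal T_\pi V(t)\le V(t)$, and so $V_\pi\le V(t)$. Let $x=V-V^*$. By (4), $\dot x(i)\le-F_i^0/m\le-A_{if(i)}/m$. By (1), $\dot x\le-(I-\gamma P_f)x/m$. The matrix $\exp(-t(I-\gamma P_f)/m)$ is nonnegative with row sums $e^{-ht/m}$, and $x(0)\le H$. The claim follows. ∎

For comparison, value iteration with small steps follows $\dot V=\mathcal TV-V$. The proofs of (5) and Proposition 3 apply to it, with weight one on a single greedy action and $W_i=1$. They give
$$\ell(\pi)\le\|V(t)-V^*\|\le He^{-ht}\quad\text{for every }\pi\text{ greedy at }V(t).\tag{6}$$
The second inequality is an equality when $g\equiv0$.

### C. A Matching Lower Bound

A useless action stays improving only while the values of its successor states fall quickly enough. In the following MDPs, this fall is sustained by states that shed their useless actions one after another.

Choose integers $N\ge2$ and $R\ge1$, a probability $q\in[0,1)$, and gaps $1>d_1\ge\dots\ge d_R>0$. Put
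$$\sigma=\gamma(1-q),\qquad\rho=1-\sigma=h+\gamma q,\qquad\lambda=\rho/m,\qquad c=1-1/m.$$
Fix $0<\eta<\min(1/N,\,d_R,\,1-d_1)$ and let $\psi_j=\eta(N-j)/N$. A bar denotes an average over $j=1,\dots,N$.

The states are the pairs $(r,j)$, with layer $1\le r\le R$ and $1\le j\le N$, together with an absorbing state $(0,N)$ of zero cost. From $(r,j)$, every action leads to $(r-1,N)$ with probability $q$. The costs and remaining transitions are as follows.

- One action, *stay*, costs $\rho\psi_j$ and remains at $(r,j)$ with probability $1-q$.
- Each of the other $m-1$ actions, the *moves*, costs $d_r+\psi_j-\sigma\bar\psi$. With probability $1-q$ it leads to a uniformly chosen state of layer $r$.

All costs lie in $[0,1)$. The small terms in $\psi$ are a shaping potential [12] that serves to break ties. Substitution in the Bellman equation shows that $V^*(r,j)=\psi_j$, that staying is optimal, and that each move has advantage $-d_r$ at $V^*$.

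Fix any $0$-solution and a layer $r$. Write $d=d_r$ and
$$x_j=V(r,j)-\psi_j,\qquad s_j=-\dot x_j,\qquad v=\gamma q\,V(r-1,N).$$
The input $v$ is nonincreasing by (4). The advantages of staying and of moving at $(r,j)$ are, respectively,
$$B_j=\rho x_j-v,\qquad D_j=x_j-\sigma\bar x-v-d.$$
They satisfy $B_j(0)=1-\rho\psi_j$, $D_j(0)>0$, and
$$B_j-\sigma\bar B=\rho(D_j+d).\tag{7}$$

**Lemma 4.** At all times $x_1<\dots<x_N$ and every $B_j$ is positive. The speeds satisfy
$$s_j=B_j/m+cD_j\ \text{ if }D_j>0,\qquad s_j\in[B_j/m,\,B_j]\ \text{ if }D_j=0,\qquad s_j=B_j\ \text{ if }D_j<0.\tag{8}$$
The ratios $u_j=B_j/B_N\in(0,1]$ satisfy $\dot u_j\ge-c\rho u_j$ always, and $\dot u_j\ge0$ when $D_j>0$.

*Proof.* If $j$ minimises $x_j$, then $B_j-D_j=\sigma(\bar x-x_j)+d>0$. Some advantage at this state is positive, so $B_j>0$. The other $B_k$ are at least as large. Now (8) is a restatement of (4).

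Abbreviate $F^0_{(r,j)}$ and $W_{(r,j)}$ to $F_j$ and $W_j$. The difference $z=x_{j+1}-x_j$ is initially positive. While it is positive, either $D_j<0$ and $W_j=1$, or $D_{j+1}>0$ and $W_{j+1}=m$. In both cases $W_j\le W_{j+1}$, so
$$-\dot z=s_{j+1}-s_j\le(F_{j+1}-F_j)/W_{j+1}\le mz.$$
Thus $z$ stays positive.

Finally $\dot B_j=-\rho s_j-\dot v$, and hence
$$\frac{\dot u_j}{u_j}=\rho\Big(\frac{s_N}{B_N}-\frac{s_j}{B_j}\Big)-\dot v\Big(\frac1{B_j}-\frac1{B_N}\Big)\ge\rho\Big(\frac{s_N}{B_N}-\frac{s_j}{B_j}\Big).$$
If $D_j\le0$, the right side is at least $\rho(1/m-1)=-c\rho$. If $D_j>0$, then (7) and (8) give
$$\frac{s_j}{B_j}=\frac1m+\frac{cD_j}{\rho D_j+\rho d+\sigma\bar B}.$$
This expression increases with $D_j$, and $D_N\ge D_j$. So the right side is nonnegative in this case. ∎

The next lemma is the key estimate. Its proof shows that the fraction of states which have shed their moves grows at exponential rate at most $\lambda$.

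**Lemma 5.** Let $T\ge0$. Suppose that $T=0$, or that $-\dot v\ge2\lambda d$ almost everywhere on $[0,T]$. Put
$$J(t)=(\rho+3m/N)\,e^{\lambda(t-T)^+}.$$
Whenever $J(t)<c$, we have
$$\frac{B_N(t)}m\ge\frac{\lambda d}{J(t)},\qquad\text{and}\qquad\ell(\pi)\ge\frac{m-1}{m+1}\,\frac d{J(t)}\quad\text{for all }\pi\in\Pi_0(V(t)).$$

*Proof.* Let $\tau_k=\inf\{t:D_k(t)\le0\}$ and $K(t)=\#\{k:\tau_k\le t\}$. By Lemma 4, $D_1<\dots<D_N$, so $0<\tau_1\le\dots\le\tau_N\le\infty$. Define
$$Z=1-\bar u,\qquad y=\rho+\sigma Z,\qquad Y(t)=\max_{s\le t}y(s).$$

*Step 1: $K$ is controlled by $Y$.* Suppose $\tau_k<\infty$. On a short interval to the left of $\tau_k$ we have $D_j<0$ for $j<k$ and $D_j>0$ for $j\ge k$. There, by (8),
$$\dot D_k=-s_k+\sigma\bar s-\dot v\ge G-\dot v,$$
where
$$G=-\frac{B_k}m-cD_k+\frac\sigma N\Big(\sum_{j<k}B_j+\frac1m\sum_{j\ge k}B_j\Big).$$
The function $G$ is continuous, $-\dot v\ge0$, and $D_k$ reaches zero from above. Therefore $G(\tau_k)\le0$. Dividing by $B_N$ and using $u_j\le1$, we get at time $\tau_k$
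$$\frac1m\ge\sigma\Big(\bar u-\frac cN\sum_{j\ge k}u_j\Big)\ge\sigma\Big(\frac1m-Z+c\,\frac{k-1}N\Big).$$
Equivalently, $\sigma c(k-1)/N\le y(\tau_k)-c\rho$. It follows that
$$\sigma c\,\frac{K(t)-1}N\le Y(t)-c\rho\qquad\text{for all }t,\tag{9}$$
the case $K(t)=0$ being trivial.

For $k=1$, identity (7) gives $G(\tau_1)=-\lambda d$. If $\tau_1\le T$, the hypothesis would force $\dot D_1>0$ just before $\tau_1$, which is impossible. Thus $K=0$ on $[0,T]$.

*Step 2: $Y$ grows slowly.* For $j>K(t)$, Lemma 4 gives $\dot u_j(t)\ge0$ and $u_j(t)\ge u_j(0)\ge1-1/N$. Hence
$$\dot Z\le\frac{c\rho}N\sum_{j\le K}u_j\le c\rho\Big(\frac{K+1}N-Z\Big).$$
The first inequality shows that $Z$ does not increase on $[0,T]$, so $Y\le\rho+1/N$ there. Combining the second with (9) gives
$$\dot y\le\rho\,(Y-cy+2/N).$$
At almost every time, either $\dot Y=0$, or else $y=Y$ and $\dot y=\dot Y$. Since $\rho(1-c)=\lambda$, we obtain $\dot Y\le\lambda(Y+2m/N)$. Gronwall's inequality yields $Y+2m/N\le J$. Then (9) gives
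$$\sigma cK/N\le J-c\rho.\tag{10}$$

*Step 3: the two bounds.* Let $J(t)<c$. Then (10) gives $K(t)<N$, so $D_N(t)>0$. By (7),
$$B_N\,y=B_N-\sigma\bar B>\rho d.$$
As $y\le J$, this proves the first bound.

A policy $\pi\in\Pi_0(V(t))$ is uniform on $U$ at each state $(r,j)$ with $j>K(t)$. Let $e_j=(V_\pi-V^*)(r,j)$, and recall that $V_\pi\ge V^*$ everywhere. At these states the Bellman equation for $\pi$ gives
$$e_j\ge cd+\sigma(e_j/m+c\bar e).$$
With $e_*=\min_{j>K}e_j$ we have $\bar e\ge(1-K/N)e_*$, and so $e_*\ge cd+\sigma(1-cK/N)e_*$. Using (10) and $\rho\le J$,
$$\ell(\pi)\ge e_*\ge\frac{cd}{\rho+\sigma cK/N}\ge\frac{cd}{J+\rho/m}\ge\frac{m-1}{m+1}\,\frac dJ.\qquad∎$$

We can now prove the main result.

**Theorem 6.** For all $m\ge2$, $\gamma\in(0,1)$ and $t>0$,
$$L_{\rm CA}(t)\le He^{-ht/m}.$$
This bound is sharp in the following two senses.

(i) If $He^{-ht/m}>m/(m-1)$, then
$$L_{\rm CA}(t)\ge\frac{m-1}{m+1}\,He^{-ht/m}.$$

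(ii) If $H\ge10$, then for all $t>0$,
$$L_{\rm CA}(t)\ge\frac H{13}\,e^{-C_Hht/m},\qquad C_H=\Big(1+\frac1{\log H}\Big)\frac{\log(H\log H)}{\log(H/6)}.$$

Since $C_H\to1$ as $\gamma\to1$, it follows that, uniformly in $m\ge2$ and $\epsilon\in(0,1]$,
$$t_{\rm CA}(\epsilon)=(1+o(1))\,mH\log(H/\epsilon)\qquad(\gamma\to1).$$

*Proof.* By Proposition 2 it suffices to bound $\ell(\pi)$ for all $0$-solutions and all $\pi\in\Pi_0(V(t))$. The upper bound is Proposition 3.

For (i), take $R=1$ and $q=0$, so that $\rho=h$. Apply Lemma 5 with $T=0$. The hypothesis says that $he^{ht/m}<c$, so $J(t)<c$ for large $N$. Let $N\to\infty$ and $d_1\to1$.

For (ii), take $\gamma q=h/\log H$. Then $\rho\le1.44h<1/4$. Define $\Lambda>0$ by $e^{\lambda\Lambda}=1/(4\rho)$, and choose
$$N\ge6m/\rho,\qquad R=\lceil t/\Lambda\rceil,\qquad d_r=\tfrac12(\gamma q)^{r-1}.$$
We claim that layer $r$ satisfies the hypothesis of Lemma 5 with $T=(r-1)\Lambda$. This is clear for $r=1$. If it holds for $r$, then on $[0,r\Lambda]$ we have
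$$J\le\tfrac32\rho\,e^{\lambda\Lambda}=\tfrac38<c.$$
By (8) and Lemma 5, the speed of $V(r,N)$ is at least $2\lambda d_r$ on this interval. The input to layer $r+1$ therefore falls at speed at least $2\lambda\gamma qd_r=2\lambda d_{r+1}$ there, which proves the claim.

Now apply Lemma 5 to layer $R$ at time $t$. Since $(m-1)/(m+1)\ge1/3$ and $4\rho\ge\gamma q$,
$$\ell(\pi)\ge\frac1{9\rho}(\gamma q)^{R-1}(4\rho)^{t/\Lambda-(R-1)}\ge\frac H{13}(\gamma q)^{t/\Lambda}.$$
Finally, $\log(1/(\gamma q))=\log(H\log H)$, and $4\rho\le6h$ gives
$$\frac1\Lambda\le\frac hm\cdot\frac{1+1/\log H}{\log(H/6)}.$$
This proves (ii). ∎

**Remark 7.** Repeated actions alone do not explain the slowdown. With a single state, the computation leading to (5) gives $\dot F^0=-hF^0$. Hence $V(t)-V^*\le HF^0\le mHe^{-ht}$, a delay of at most $H\log m$ relative to (6). The factor $m$ comes from the interaction between states.

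## V. Comparison with Actor-Critic and a Modified Actor

When the actor is slow, the limit is the natural policy gradient flow. The upper bound below is the continuous-time form of a result of Agarwal et al. [10]. We include a proof to place both algorithms on the same footing.

**Proposition 8.** We have $L_{\rm AC}(t)\le H(\log m)/t$ for all $t>0$, and $L_{\rm AC}(t)\ge H(\log m)/(3t)$ for $t>\log m$.

*Proof.* For $\Theta>H(t+1)$ and large $\nu$, the projection is inactive up to slow time $t+1$. Work along a sample path as in Section IV-A, with $\theta_{n(\cdot)}$ converging to a Lipschitz path $\theta(\cdot)$. Let $\pi(\cdot)$ be the corresponding policies.

Fix $s\in(0,t]$ and a small $\delta>0$. Let $M_n=o(1)$ be the accumulated martingale term in (2), and put $y_n=V_n-M_n-V_{\pi(s)}$. Between slow times $s-\delta$ and $s+\delta$,
$$|y_{n+1}(i)|\le(1-\alpha_n(i))|y_n(i)|+\alpha_n(i)\big(\gamma\|y_n\|+\zeta\big),$$
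where $\zeta=O(\delta)+o(1)$ does not depend on $n$. So $(\|y_n\|-H\zeta)^+$ is nonincreasing. By Assumption 1(3), it contracts by a factor $\gamma+o(1)$ over every slow-time interval of positive length. Subdividing $[s-\delta,s]$ shows that $V_n=V_{\pi(s)}+O(\delta)+o(1)$ on $[s,s+\delta]$. Consequently $\dot\theta(i,a)=A_{ia}(V_\pi)$.

Since $\sum_a\pi(i,a)A_{ia}(V_\pi)=0$, we get $\frac d{ds}\log\pi(i,a)=A_{ia}(V_\pi)$. Differentiating the Bellman equation for $\pi$ gives
$$\big((I-\gamma P_\pi)\dot V_\pi\big)(i)=-\sum_a\pi(i,a)A_{ia}(V_\pi)^2\le0,$$
so $V_\pi$ is nonincreasing. Also $\int_0^tA_{if(i)}(V_\pi)\,ds\le\log m$, because $\pi(0)$ is uniform. By (1),
$$t\,(V_{\pi(t)}-V^*)\le\int_0^t(V_{\pi(s)}-V^*)\,ds\le H\log m.$$

For the lower bound take one state, one action of cost $0$, and $m-1$ actions of cost $d=(\log m)/t$. At time $t$ the free action's parameter leads by $\log m$. The loss is therefore $Hd(m-1)/(2m-1)\ge Hd/3$. ∎

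Thus $t_{\rm AC}(\epsilon)$ is within a factor $3$ of $H(\log m)/\epsilon$ for $\epsilon<H/3$. Actor-critic has exponentially better dependence on the number of actions, and critic-actor has exponentially better dependence on the accuracy. For costs in $[0,1)$, the two guarantees cross at $\epsilon\approx1/m$, up to logarithmic factors.

The slowdown of critic-actor arises because clipping at $\Theta$ erases the differences between improving actions. These differences survive if the parameters are shifted instead. With $\tilde\theta_n=\theta_n+\Delta_n$, replace (3) by
$$\theta_{n+1}(i,a)=\max\Big\{\tilde\theta_n(i,a)-\max_{a'}\tilde\theta_n(i,a')+\Theta,\ -\Theta\Big\}.\tag{11}$$
The parameters still lie in $[-\Theta,\Theta]$. This rule is a max-plus analogue of the fixed-share update of Herbster and Warmuth [11].

**Theorem 9.** Suppose that $\beta_n(i,a)$ does not depend on $a$, as with synchronous updates. Then critic-actor with the actor (11) satisfies $L(t)\le He^{-ht}$ for all $t>0$.

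*Proof.* Take a limit path $V$ as in Section IV-A. Fix a state $i$ and a time $s>0$, and let $U^*$ be the set of greedy actions at $V(s)$. On an interval $[s_0,s_2]$ around $s$ and for large $\nu$, every advantage in $U^*$ exceeds every other advantage by at least some $\delta>0$. Let $\zeta=o(1)$ bound the martingale part of $\sum_k\Delta_k(i,a)$, over all actions and all subintervals.

Up to a term independent of $a$, (11) reads
$$\theta_{n+1}(i,a)=\max_{a'}\big\{\theta_n(i,a')+\Delta_n(i,a')-2\Theta\,I\{a'\ne a\}\big\}.$$
Put $n_0=n(s_0)$. Up to such a term, $\theta_n(i,a)$ is therefore the largest score
$$\theta_{n_0}(i,a_{n_0})+\sum_{k=n_0}^{n-1}\Delta_k(i,a_k)-2\Theta\,\#\{k:a_{k+1}\ne a_k\}$$
among action sequences with $a_n=a$. Let $n$ correspond to a slow time near $s$, let $a\notin U^*$, and take a best sequence ending in $a$.

- Suppose it visits $U^*$ and switches $l\ge1$ times after its last visit. Remaining at that last greedy action raises the score by at least $2\Theta l-(l+1)\zeta\ge2\Theta-2\zeta$.
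- Suppose it never visits $U^*$. Replacing it by a constant greedy action raises the score by at least $\delta\sum_{k=n_0}^{n-1}\beta_k(i,a)-2\Theta-2\zeta$, which tends to infinity.

In either case $\pi_n(i,a)\le e^{-2\Theta}+o(1)$. The difference quotient argument of Proposition 2 now gives
$$\|\dot V-(\mathcal TV-V)\|\le mHe^{-2\Theta}.$$
By Gronwall's inequality, these paths converge to the solution of $\dot V=\mathcal TV-V$ as $\Theta\to\infty$. The limiting policies are greedy for it, and the claim follows from (6). ∎

## VI. Conclusions

The critic-actor algorithm averages over improving actions where value iteration selects the best one. In the worst case this divides its convergence exponent by the number of actions. The better order of the time scales consequently depends on the number of actions and on the accuracy sought. Shifting the actor's parameters in place of clipping them restores the rate of value iteration.

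These results concern the small-step limit from the standard initialisation, and we have not quantified how small the steps must be. The hard examples use of order $mH$ states per layer. It would be of interest to know how few states suffice for a slowdown of order $m$.

## References

[1] S. Bhatnagar, V. S. Borkar and S. Guin, "Actor-critic or critic-actor? A tale of two time scales," *IEEE Control Systems Letters*, vol. 7, 2023. arXiv:2210.04470.

[2] V. R. Konda and V. S. Borkar, "Actor-critic-type learning algorithms for Markov decision processes," *SIAM J. Control Optim.*, vol. 38, pp. 94–123, 1999.

[3] S. Guin and S. Bhatnagar, "Convergent reinforcement learning algorithms for stochastic shortest path problem," arXiv:2508.13963, 2025.

[4] P. Panda and S. Bhatnagar, "Two-timescale critic-actor for average reward MDPs with function approximation," *AAAI*, 2025. arXiv:2402.01371.

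[5] R. Singh, V. S. Borkar and E. Moulines, "Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise," arXiv:2609.34791, 2026.

[6] Z. Wang et al., "Critic regularized regression," *NeurIPS*, 2020.

[7] X. Ma et al., "Offline reinforcement learning with value-based episodic memory," *ICLR*, 2022. arXiv:2110.09796.

[8] I. Kostrikov, A. Nair and S. Levine, "Offline reinforcement learning with implicit Q-learning," *ICLR*, 2022.

[9] S. Kalyanakrishnan, N. Misra and A. Gopalan, "Randomised procedures for initialising and switching actions in policy iteration," *AAAI*, 2016.

[10] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

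[12] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.
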